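# Pseudo-Rewards in Logistic Bandits: When They Explore, When They Mislead, and How Many Are Needed

Claude

*Autonomous unpublished manuscript*

## Abstract

Perturbed-history exploration turns a supervised learner into a bandit algorithm: it adds $a$ fair-coin pseudo-rewards to every observation, refits, and acts greedily. Kveton, Szepesvári, Ghavamzadeh and Boutilier (2019) proved that this rule has regret $\tilde O(d\sqrt T)$ in $d$-dimensional linear bandits. They also proposed its logistic version, LogPHE, and left its regret open.

We show that LogPHE has a phase transition in the largest absolute logit $S$, located at $d^{-1/4}$ up to a logarithmic factor. Below the threshold, adaptive sampling corrects the bias of the pseudo-rewards, and the unmodified algorithm has regret $\tilde O(d\sqrt T)$. For this, at least of order $\log T/\log\log T$ pseudo-rewards per observation are necessary, and in fixed dimension order $\log T$ suffices. Above the threshold, a single well-specified instance with $d+2$ arms forces linear regret for every choice of $a$. Finally, tilting each coin by at most $S/(4a)$ restores square-root regret at every signal strength.

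## 1 Introduction

A bandit algorithm must try actions whose value is uncertain. Optimistic methods do this with confidence sets, and Thompson sampling does it with a posterior. Both objects have to be derived again for each reward model, which is already delicate for logistic rewards (Filippi et al., 2010; Faury et al., 2020).

A simpler approach is to randomize the training data. The learner appends artificial binary rewards to its history, calls an ordinary fitting routine, and pulls the arm that looks best (Kveton et al., 2019a). With independent arms, a constant number of fair-coin pseudo-rewards per observation gives logarithmic regret (Kveton et al., 2019b). With linear rewards, the same idea gives regret $\tilde O(d\sqrt T)$ (Kveton et al., 2019c).

**What is not known: does the method survive a nonlinear link?** Kveton et al. (2019c) introduced LogPHE, which replaces least squares by logistic regression, and evaluated it empirically without a regret analysis. The obstacle is that fair coins are biased labels. They pull every mean reward toward $1/2$, and they form a fixed fraction of the training set forever. In a linear model this shrinkage preserves the ranking of the arms. In a logistic model, the shrunken means no longer follow a logistic model.

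**Our approach: measure the bias relative to a ray.** A greedy decision depends only on the direction of the fitted parameter. We therefore evaluate the gradient of the augmented loss at a positive multiple of the true parameter, and choose the multiple so that the bias vanishes on the optimal arm. The remaining bias of an observation is at most of order $S^2$ times its suboptimality gap. Regret thus creates bias, and bias creates regret. This feedback is stable when $S^2\sqrt d$ is small, up to a logarithm, and can be unstable when it is large.

**Two questions and their answers.**

> *Q1. Does LogPHE have sublinear regret?*

It depends on the signal. With $K$ arms and $S\lesssim d^{-1/4}/\sqrt{\log(KT)}$, it matches the $\tilde O(d\sqrt T)$ guarantee of its linear counterpart. When $S\gtrsim d^{-1/4}$, its regret can be linear. In high dimension, it can therefore fail even though all mean rewards are arbitrarily close to $1/2$.

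> *Q2. How many pseudo-rewards are needed?*

Below the threshold, the constant number that suffices for independent arms gives worst-case regret $T^{1-o(1)}$, already with three arms in the plane. The required number there is $\log T$, up to a factor $\log\log T$. Above the threshold no number works, even if it depends on the horizon.

**A repair: tilt the coins.** The harmful part of the bias can be estimated from the real rewards and cancelled by a small change in the success probability of each coin. Table 1 collects the results.

| Coins | Signal | Pseudo-rewards | Regret | Result |
|---|---|---|---|---|
| Fair | $S\lesssim d^{-1/4}/\sqrt{\log(KT)}$ | $a\asymp d\log(KT)$ | $\tilde O(d\sqrt T)$ | Theorem 2 |
| Fair | $S\ge1/\mathrm{polylog}\,T$, $d=2$ | $a=o(\log T/\log\log T)$ | $T^{1-o(1)}$ in the worst case | Theorem 3 |
| Fair | $S\gtrsim d^{-1/4}$, $d$ large | any | $\Omega(T)$ on one instance | Theorem 4 |
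| Tilted | any | $a\asymp d\log(KT)/\sigma'(S)^2$ | $\tilde O(d\sqrt T/\sigma'(S))$ | Theorem 5 |

*Table 1: Summary of the results. Here $\sigma$ is the logistic function.*

**Related work.** Existing guarantees for perturbation methods in generalized linear bandits concern other algorithms. Kveton et al. (2020) add centered Gaussian noise to the rewards, and Janz et al. (2024) add a centered random linear term to the loss. Such perturbations leave the expected loss unchanged, so the bias studied here does not arise. Janz et al. also show that additive reward perturbations can be inconsistent outside generalized linear models. Our failures occur inside a correctly specified logistic model. To our knowledge, no regret analysis of LogPHE has appeared.

Several of our tools come from earlier work.

- Ma and Zhang (2026) study synthetic oversampling through the first-order bias vector of the augmented risk, and remove its collinear component by tuning one scalar. We use this device with the scale of the parameter as the scalar.
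- Our upper bound uses the saturated-arm argument of Agrawal and Goyal (2013), as do Kveton et al. (2019c). It also uses a self-bounding argument of the kind that Liu, Yin and Wang (2023) developed for LinUCB under misspecification proportional to the gaps.
- Amplification of model error by $\sqrt d$ is known from Lattimore, Szepesvári and Weisz (2020). Hamidi and Bayati (2020) add up small coordinatewise biases to defeat linear Thompson sampling. That failure is repaired by enlarging the perturbation, whereas ours persists for every $a$.

**Organization.** Section 2 defines the model and the algorithm. Section 3 reduces regret to the size of a bias vector. Sections 4 and 5 treat the two sides of the threshold, and Section 6 presents the repair. Section 7 discusses what remains open. All proofs are in the Supplementary Materials.

## 2 Notation and Problem Formulation

**Notation.** The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_V=(x^\top Vx)^{1/2}$, and $e_1,\dots,e_d$ for the standard basis. Let $\sigma(z)=1/(1+e^{-z})$, and let $\ell(z,y)=\log(1+e^z)-yz$ be the logistic loss. The symbols $\mathbb P_t$ and $\mathbb E_t$ condition on the history before round $t$.

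**Problem formulation.** An instance consists of $K$ known arms $x\in\mathbb R^d$ with $\|x\|\le2$ and an unknown parameter with $\|\theta^*\|^2\le d$. It has **signal at most $S$** if $|x^\top\theta^*|\le S$ for every arm. In round $t$ the learner pulls an arm $X_t$ and observes $Y_t\sim\mathrm{Bernoulli}(\sigma(z_t))$, where $z_t=X_t^\top\theta^*$. Let $x^*$ be an optimal arm, let $z^*$ be its logit, and put $\Delta_t=z^*-z_t$. The regret is
$$R(T)=\mathbb E\sum_{t\le T}\{\sigma(z^*)-\sigma(z_t)\}.$$
Throughout, $T\ge3$ and $L=\log(16KT)$.

**LogPHE** has an integer parameter $a\ge1$ and a ridge parameter $\lambda>0$. In its first $d$ rounds it pulls $d$ designated linearly independent arms. Let $\lambda_0$ be the smallest eigenvalue of $\sum_{r\le d}X_rX_r^\top$, so that $0<\lambda_0\le4$. In each round $t>d$ it draws fresh independent coins $Z_{rj}\sim\mathrm{Bernoulli}(1/2)$ and computes
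$$\theta_t=\arg\min_\theta\ \sum_{r<t}\Big\{\ell(X_r^\top\theta,Y_r)+\sum_{j=1}^a\ell(X_r^\top\theta,Z_{rj})\Big\}+\lambda\|\theta\|^2.\tag{1}$$
It then pulls an arm maximizing $x^\top\theta_t$, with ties broken arbitrarily. We write
$$b=a+1,\qquad \nu=8\lambda/b,\qquad V_t=\nu I+\sum_{r<t}X_rX_r^\top .$$

## 3 Bias Analysis for Pseudo-Rewards

**A rescaled estimating equation.** Define
$$f(z)=\sigma(z)-\tfrac12,\qquad F(u)=bf(4u/b)=\tfrac b2\tanh(2u/b),\qquad \bar Z_r=\sum_{j\le a}(Z_{rj}-\tfrac12).$$
The vector $\phi_t=b\theta_t/4$ ranks the arms exactly as $\theta_t$ does. Differentiating (1) shows that it is the unique zero of
$$\Gamma_t(\phi)=\sum_{r<t}\big\{F(X_r^\top\phi)-(Y_r-\tfrac12)-\bar Z_r\big\}X_r+\nu\phi.\tag{2}$$

An arm with logit $z$, fitted by itself from many pulls, receives the value $H(z)=F^{-1}(f(z))$. Taylor expansion gives, uniformly in $b\ge2$ and $|z|\le1$,
$$H(z)=\frac z4-(1-b^{-2})\frac{z^3}{48}+O(|z|^5).\tag{3}$$
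The linear term is harmless. The cubic term does not vanish for any $a$, and it can reverse a comparison.

**Example 1 (A reversed comparison).** Let $\gamma=2-s^2/32$. By (3), $H(s)-\gamma H(s/2)\le-s^3/128+O(s^5)$. Hence, for all $s>0$ below an absolute constant and all $a\ge1$,
$$s-\gamma\,\frac s2=\frac{s^3}{64}>0,\qquad H(s)-\gamma H(s/2)\le-\frac{s^3}{200}.\tag{4}$$

Example 1 does not yet imply large regret, because the algorithm may go on to collect the data that correct the comparison. We need to track the bias along the run.

**The bias vector.** For later use, allow the coins attached to round $r$ to have a history-dependent success probability $p_r\in[1/4,3/4]$, and put $m_r=a(p_r-1/2)$. LogPHE has $m_r=0$. For a scale $\alpha>0$, define
$$g_t(\alpha)=-\mathbb E_t\Gamma_t(\alpha\theta^*)=\sum_{r<t}\varepsilon_rX_r-\nu\alpha\theta^*+\sum_{r<t}\{f(z_r)+m_r-F(\alpha z_r)\}X_r,\tag{5}$$
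where $\varepsilon_r=Y_r-\sigma(z_r)$. The first two terms are the usual sampling and ridge errors. The third is the bias of the pseudo-rewards.

**Theorem 1 (Small bias implies small gaps).** *Suppose $T^{-1}\le\nu\le\lambda_0$ and $a\ge C(dL+S^2)$, and fix $\alpha\in[1/8,1/2]$. With probability at least $1-2/T$, the following holds for every $t\le T$. If $\|g_r(\alpha)\|_{V_r^{-1}}\le\sqrt a/50$ for all $d<r\le t$, then*
$$\sum_{r\le t}\Delta_r^2\le CadL^2.$$

The scale $\alpha$ appears only in the analysis, so it may depend on the unknown parameter.

## 4 Weak Signal: When Pseudo-Rewards Explore Efficiently

### 4.1 With Sufficiently Many Pseudo-Rewards

For $\alpha=H(z^*)/z^*$, pulls of the optimal arm contribute nothing to the last term of (5), and any other pull has a coefficient of size $O(S^2\Delta_r)$. Theorem 1 then bounds that term by $CS^2L\sqrt{ad}$. This is within the tolerance of Theorem 1 when $S^2L\sqrt d$ is small.

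**Theorem 2 (Regret under weak signal).** *Suppose the signal is at most $S\le c\,d^{-1/4}L^{-1/2}$. If $T^{-1}\le\nu\le\lambda_0$ and $a\ge CdL$, then LogPHE satisfies*
$$R(T)\le CL\sqrt{adT}.$$
*In particular, $a\asymp dL$ gives $R(T)=O(dL^{3/2}\sqrt T)$.*

### 4.2 With Too Few Pseudo-Rewards

The growth of $a$ with the horizon is necessary.

**Theorem 3 (A constant number is not enough).** *For every $S\in(0,1]$, $a\ge1$ and $T\ge3$, there is an instance with $d=2$, $K=3$, $\lambda_0=1$ and signal at most $S$ on which LogPHE, with any $0<\nu\le8$, satisfies*
$$R(T)\ge T\Big(\frac{2a\log T}{S}\Big)^{-Ca}.$$

Take $d=2$, $K=3$, and $S$ equal to the bound in Theorem 2. Then $a\asymp\log T$ gives regret $\tilde O(\sqrt T)$, while even regret $T^{0.99}$ requires $a\gtrsim\log T/\log\log T$.

The mechanism is a delay that becomes permanent. Unlucky rewards make a good arm look poor for a while, and a bad arm is pulled many times in the meantime. The distorted value of the bad arm is then estimated so precisely that the perturbations no longer undo the reversal in Example 1.

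## 5 Strong Signal: When No Number of Pseudo-Rewards Suffices

A large $a$ makes such delays unlikely. Above the threshold, however, the ordinary exploration of bad arms creates enough bias without any delay.

**Theorem 4 (Linear regret for every $a$).** *There are absolute constants $C,d_0$ with the following property. For each $d\ge d_0$ there are a number $c_d>0$ and an instance with $K=d+2$, $\lambda_0=1$ and signal at most $Cd^{-1/4}$ on which LogPHE satisfies*
$$R(T)\ge c_dT\qquad\text{for all }T,\text{ all }a\ge1\text{ and all }0<\nu\le8.$$
*For $a\ge d$, the bound holds with $c_d=d^{-C}$.*

The range $a\ge d$ contains every value of $a$ allowed in Theorem 2, and in this range the failure appears at horizons polynomial in $d$. The two theorems therefore locate the critical signal at $d^{-1/4}$ up to a factor $O(\sqrt L)$.

The exponent comes from comparing two rare events. Suppose that $d$ bad arms have each been pulled $n$ times. Making one of them look best has probability about $\exp(-CS^2n/a)$. The optimal arm is placed so that its fitted value adds up $d$ distortions of order $S^3$. Overcoming them has probability about $\exp(-cdS^6n/a)$. When $dS^4$ is large, the algorithm is more likely to revisit a bad arm than to try the optimal one, and each revisit strengthens the false conclusion. The factor $n/a$ is common to both exponents, so changing $a$ does not help.

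## 6 Tilted Pseudo-Rewards

Equation (5) shows how to cancel the bias. With $\alpha=1/4$, we would like $m_r=D(z_r)$, where
$$D(z)=F(z/4)-f(z).$$
Algorithm 1 substitutes estimates of the logits.

> **Algorithm 1: Tilted LogPHE.** Input: $a$, $\lambda$ and a signal bound $S$. After the $d$ initial pulls, in each round $t$:
>
> 1. Compute a minimizer $\hat\theta$ of $\sum_{r<t}\ell(X_r^\top\theta,Y_r)$ over the convex set $\{\theta:\|\theta\|^2\le d,\ |x^\top\theta|\le S\text{ for all arms }x\}$.
> 2. Draw independent coins $Z_{rj}\sim\mathrm{Bernoulli}\big(\tfrac12+D(X_r^\top\hat\theta)/a\big)$.
> 3. Solve (1) and pull an arm maximizing $x^\top\theta_t$.

**Theorem 5 (Regret with tilted coins).** *Suppose the signal is at most $S$, $T^{-1}\le\nu\le\lambda_0$ and $a\ge CdL/\sigma'(S)^2$. Then every success probability in Algorithm 1 is within $S/(4a)$ of $1/2$, and $R(T)\le CL\sqrt{adT}$.*

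Regret of order $\tilde O(d\sqrt T)$ for fixed $S$ is known for other algorithms (Filippi et al., 2010; Kveton et al., 2020). The role of Theorem 5 is to identify the cause of the failure. On the instance of Theorem 4, with the same $a\asymp dL$, a vanishing tilt changes linear regret into square-root regret.

## 7 Discussion

The guarantee for linear perturbed-history exploration extends to LogPHE when the signal is below $d^{-1/4}$, up to a logarithmic factor, and fails above that level. The number of pseudo-rewards governs how much the algorithm explores. The direction of their bias governs whether that exploration finds the right arm.

Three quantitative questions remain. There is a factor $\sqrt L$ between the two signal thresholds. The dependence on $d$ of the smallest adequate $a$ is not determined. For $a<d$, our constant $c_d$ is exponentially small in a power of $d$.

The lower bounds use instances with small gaps, and we have not optimized their constants. They are compatible with good performance on typical instances. The bootstrap scheme of Kveton et al. (2019a) shrinks the labels in the same way, but it also resamples the features, and our proofs do not cover it.

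# Supplementary Materials

## S1 Auxiliary Results

We use two results of Abbasi-Yadkori, Pál and Szepesvári (2011, Lemma 11 and Theorem 1). For $\nu\ge1/T$, the first gives
$$\sum_{t\le T}\min\{1,\|X_t\|^2_{V_t^{-1}}\}\le2\log\frac{\det V_{T+1}}{\det(\nu I)}\le CdL.\tag{S1}$$
The second gives, with probability at least $1-1/T$ and for all $t\le T$,
$$\Big\|\sum_{r<t}\varepsilon_rX_r\Big\|^2_{V_t^{-1}}\le\frac12\log T+\frac14\log\frac{\det V_t}{\det(\nu I)}\le CdL.\tag{S2}$$
Since $\sum_{r<t}X_rX_r^\top\preceq V_t$, all real numbers $q_r$ satisfy
$$\Big\|\sum_{r<t}q_rX_r\Big\|_{V_t^{-1}}^2\le\sum_{r<t}q_r^2.\tag{S3}$$
The function $F$ is odd and increasing, with $|F|<b/2$ and
$$1\ge F'(u)=1-(2F(u)/b)^2\ge1-4u^2/b^2.\tag{S4}$$

**Lemma S1 (Coins).**

*(i) If $\xi$ is a linear combination of independent centered Bernoulli variables with parameters in $[1/4,3/4]$, then $\mathbb P(\xi\ge\sqrt{\operatorname{Var}\xi}/7)\ge1/48$.*

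*(ii) If $W+N/2\sim\mathrm{Binomial}(N,1/2)$ and $w>0$, then $\mathbb P(W\ge w)\le e^{-2w^2/N}$. If also $w\le N/20$, then $\mathbb P(W\ge w)\ge48^{-1-400w^2/N}$.*

*Proof.* (i) The case of zero variance is trivial, so normalize the variance to one. Each summand has kurtosis at most $3$, hence $\mathbb E\xi^4\le3$. Hölder's inequality gives $\mathbb E|\xi|\ge3^{-1/2}$, so $\mathbb E\xi_+\ge12^{-1/2}$. By the Paley–Zygmund inequality, $\xi_+\ge\mathbb E\xi_+/2>1/7$ with probability at least $1/48$.

(ii) The upper bound is Hoeffding's inequality. For the lower bound, split the coins into $J=\lceil400w^2/N\rceil\le N$ blocks of size at least $N/(2J)$. If the event in (i) occurs in every block, then $W\ge J\sqrt{N/(2J)}/14\ge w$. ∎

**Lemma S2 (Localization).** *If $\Gamma_t(y)^\top(y-y_0)>0$ on the boundary of a ball centered at $y_0$, in any norm, then $\phi_t$ lies in that ball.*

*Proof.* Otherwise the segment from $y_0$ to $\phi_t$ meets the boundary at a point $y$, and $y-\phi_t$ is a negative multiple of $y-y_0$. Then $\Gamma_t(y)^\top(y-\phi_t)<0$. This is impossible, because $\Gamma_t$ is the gradient of a convex function minimized at $\phi_t$. ∎

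The lower bounds compare (2) with a separable equation. For a group $i$ of $n_i$ past rounds, write
$$A_i=\sum(Y_r-\tfrac12),\qquad W_i=\sum\bar Z_r,\qquad M_i=A_i+W_i,$$
with sums over the group. Given nonempty groups $1,\dots,d$, define $\Gamma^0_i(y)=n_iF(y_i)+\nu y_i-M_i$. The zero of $\Gamma^0$ has coordinates $\phi_i^0=\psi_i(M_i/n_i)$, where $\psi_i$ is the inverse of $u\mapsto F(u)+\nu u/n_i$.

**Lemma S3 (Separable comparison).** *Let $0<\nu\le8$ and $n=\min_in_i\ge1$.*

*(i) The function $\psi_i$ is odd, and $\psi_i(y)\ge y/9$ for $y\ge0$. On $[-b/4,b/4]$, both $\psi_i$ and $F^{-1}$ are $2$-Lipschitz, and $|\psi_i(y)-F^{-1}(y)|\le32|y|/n_i$.*

*(ii) Suppose $|M_i|/n_i\le b/8$ for all $i$ and $0<\epsilon\le b/8$. If $\|\Gamma_t(y)-\Gamma^0(y)\|\le n\epsilon/2$ whenever $\|y-\phi^0\|\le\epsilon$, then $\|\phi_t-\phi^0\|\le\epsilon$.*

*Proof.* (i) The lower bound follows from $F(u)\le u$ for $u\ge0$. We have $|F(\psi_i(y))|\le|y|$, and (S4) gives $F'\ge3/4$ wherever $|F|\le b/4$. This proves the Lipschitz bounds. The last claim follows from $|F(\psi_i(y))-y|=\nu|\psi_i(y)|/n_i\le16|y|/n_i$.

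(ii) On the ball, $|F(y_i)|\le b/4$. On its boundary we therefore have $\Gamma^0(y)^\top(y-\phi^0)\ge\frac34n\epsilon^2$. Apply Lemma S2. ∎

## S2 Proofs

### S2.1 Proof of Theorem 1

Fix a round $t>d$ and a history with $\|g_t(\alpha)\|_{V_t^{-1}}\le\sqrt a/50$. Write $V=V_t$ and $|x|_*=\|x\|_{V^{-1}}$, and set
$$w=\sum_{r<t}(\bar Z_r-m_r)X_r,\qquad\xi=V^{-1}(g_t(\alpha)+w).$$
Thus $\Gamma_t(\alpha\theta^*)=-V\xi$.

**Step 1: linearization.** For each fixed $x$, Hoeffding's inequality gives
$$\mathbb P_t\big(|x^\top V^{-1}w|>\sqrt{aL}\,|x|_*\big)\le2e^{-2L}.$$
Apply this to the $K$ arms and to the $d\le K$ vectors $V^{1/2}e_i$. We obtain an event $\mathcal E$ with $\mathbb P_t(\mathcal E^c)\le1/(64T^2)$ on which
$$|x^\top\xi|\le2\sqrt{aL}\,|x|_*\ \text{ for all arms }x,\qquad\|\xi\|_V\le2\sqrt{adL}.$$

Work on $\mathcal E$, and let $y_0=\alpha\theta^*+\xi$. Every past arm has $|X_r|_*\le1$, and $S\le\sqrt a$. Hence $\|y-y_0\|_V\le2\sqrt{aL}$ implies $|X_r^\top y|\le6\sqrt{aL}$. For such $y$, (S4) gives
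$$\Gamma_t(y)=V(y-y_0)-\sum_{r<t}q_rX_r,\qquad|q_r|\le\kappa\,|X_r^\top(y-\alpha\theta^*)|,\qquad\kappa=\frac{144L}a.$$
The assumption on $a$ lets us take $\kappa\sqrt d\le10^{-3}$. Put $\epsilon=2\kappa\|\xi\|_V\le\sqrt{aL}$. When $\|y-y_0\|_V=\epsilon$, (S3) gives
$$\Gamma_t(y)^\top(y-y_0)\ge\epsilon^2-\kappa(\|\xi\|_V+\epsilon)\epsilon=(\tfrac12-\kappa)\epsilon^2.$$
By Lemma S2, or trivially if $\xi=0$,
$$\|\phi_t-\alpha\theta^*-\xi\|_V\le2\kappa\|\xi\|_V.\tag{S5}$$
In particular, with $\omega=3\sqrt{aL}$, on $\mathcal E$ every arm satisfies
$$|x^\top(\phi_t-\alpha\theta^*)|\le\omega|x|_*.\tag{S6}$$

**Step 2: optimism.** Since $\nu\le\lambda_0$, we have $\sum_{r<t}X_rX_r^\top\succeq V/2$. The conditional variance of $x^{*\top}V^{-1}w$ is therefore at least $\frac3{32}a|x^*|_*^2$. By Lemma S1(i), this variable is at least $\sqrt a\,|x^*|_*/25$ with probability at least $1/48$.

Also $\mathbb E_t|w|_*^2\le ad/4$, so $|w|_*^2\le50ad$ except with probability $1/200$. In that case $\|\xi\|_V\le8\sqrt{ad}$, and the right side of (S5) is at most $\sqrt a/50$. The bias vector contributes at most another $\sqrt a\,|x^*|_*/50$. Thus
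$$\mathbb P_t\big(\mathcal E\cap\{x^{*\top}\phi_t\ge\alpha z^*\}\big)\ge\tfrac1{48}-\tfrac1{200}-\tfrac1{64T^2}\ge\tfrac1{100}.\tag{S7}$$

**Step 3: one round.** Call an arm $x$ unsaturated if $\alpha(z^*-x^\top\theta^*)\le\omega|x|_*$. The optimal arm is unsaturated. Let $\bar x$ minimize $|x|_*$ among the unsaturated arms, and put $u_t(x)=\min\{1,|x|_*\}$.

On the event in (S7), $X_t^\top\phi_t\ge\alpha z^*$, so (S6) shows that $X_t$ is unsaturated. Hence $u_t(\bar x)^2\le100\,\mathbb E_tu_t(X_t)^2$.

On $\mathcal E$, the inequality $X_t^\top\phi_t\ge\bar x^\top\phi_t$ and (S6) give $\alpha\Delta_t\le\omega(2|\bar x|_*+|X_t|_*)$. Since $\alpha\Delta_t\le S\le\omega$, we may replace $|\cdot|_*$ by $u_t$ in this bound. On $\mathcal E^c$ we use $\Delta_t^2\le4a$. It follows that
$$\mathbb E_t\Delta_t^2\le CaL\,\mathbb E_tu_t(X_t)^2+a/T^2.\tag{S8}$$

**Step 4: summation.** For adapted $U_r\in[0,1]$, the processes
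$$\exp\Big(\sum_{r\le t}(U_r-2\mathbb E_rU_r)\Big)\quad\text{and}\quad\exp\Big(\sum_{r\le t}(\tfrac12\mathbb E_rU_r-U_r)\Big)$$
are supermartingales, because $e^u\le1+2u$ and $e^{-u}\le1-u/2$ on $[0,1]$. Apply Ville's inequality to the first with $U_r=\Delta_r^2/(4a)$, and to the second with $U_r=u_r(X_r)^2$. With probability at least $1-2/T$, for all $t\le T$,
$$\sum_{r\le t}\Delta_r^2\le2\sum_{r\le t}\mathbb E_r\Delta_r^2+4aL,\qquad\sum_{r\le t}\mathbb E_ru_r(X_r)^2\le2\sum_{r\le t}u_r(X_r)^2+2L.$$
The initial rounds contribute at most $4ad$ to $\sum_r\mathbb E_r\Delta_r^2$. Under the hypothesis of the theorem, (S8) applies to all other rounds up to $t$. Now (S1) completes the proof. ∎

### S2.2 Proof of Theorem 2

Let $\alpha=H(z^*)/z^*$, with $\alpha=1/4$ if $z^*=0$. By (3), $\alpha=1/4+O(S^2)$, which lies in $[1/8,1/2]$. The function $z\mapsto f(z)-F(\alpha z)$ vanishes at $z^*$. On $[-S,S]$ its derivative is $O(S^2)$, because $f'(z)=1/4+O(S^2)$ and $F'(\alpha z)=1+O(S^2)$. Hence
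$$|f(z_r)-F(\alpha z_r)|\le CS^2\Delta_r.$$
Also $\|\nu\alpha\theta^*\|_{V_t^{-1}}\le\sqrt d$. By (5) and (S3), on the event (S2),
$$\|g_t(\alpha)\|_{V_t^{-1}}\le C\sqrt{dL}+CS^2\Big(\sum_{r<t}\Delta_r^2\Big)^{1/2}.$$

Intersect this event with the event of Theorem 1, and argue by induction on $t$. Suppose that the bias condition of Theorem 1 holds in all rounds strictly between $d$ and $t$. Then $\sum_{r<t}\Delta_r^2\le CadL^2$, so
$$\|g_t(\alpha)\|_{V_t^{-1}}\le C\sqrt{dL}+CS^2L\sqrt{ad}\le\sqrt a/50$$
by the assumptions on $a$ and $S$. The condition thus holds in every round, and $\sum_{t\le T}\Delta_t^2\le CadL^2$ with probability at least $1-3/T$. Since $\sigma$ is $1/4$-Lipschitz, the Cauchy–Schwarz inequality gives $R(T)\le CL\sqrt{adT}+3$. ∎

### S2.3 Proof of Theorem 3

**The instance.** Fix a large absolute constant $C_0$, and then a small absolute constant $s_0$. Put
$$s=s_0S,\qquad\Lambda=\frac{a\log T}s,\qquad\eta=\frac{s^3}{10^4},$$
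$$n_0=\Big\lceil\frac{C_0a\log\Lambda}{s^2}\Big\rceil,\qquad N=\lceil\Lambda^8\rceil,\qquad\delta=\frac\eta{12bN}.$$
Since $\Lambda\ge1/s\ge1/s_0$ is large, we have $n_0\le\Lambda^3$ and $51n_0\le\eta N/2$.

Let $\gamma=2-s^2/32$, $v=(1,-\gamma)$ and $\theta^*=(s,s/2)$. The arms are $e_1$, $e_2$ and $x^*=e_1+\delta v$, and the first two are the initial arms. By (4), $x^*$ is optimal, and every other pull costs at least $\delta s^3/320$. The signal is at most $S$.

Group 1 consists of the pulls of $e_1$ and $x^*$ together, and group 2 of the pulls of $e_2$. A star denotes quantities for $x^*$ alone.

**Step 1: two deterministic facts.** Suppose $n_*\le N$.

*(F1) If $M_1<0<M_2$, then $e_2$ is pulled.*

Put $\zeta=n_*F(x^{*\top}\phi_t)-M_*$, so that $|\delta\zeta|\le\delta bN=\eta/12$. The two coordinates of (2) read
$$(n_1-n_*)F(\phi_{t,1})+n_*F(x^{*\top}\phi_t)+\nu\phi_{t,1}=M_1-\delta\zeta,$$
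$$n_2F(\phi_{t,2})+\nu\phi_{t,2}=M_2+\delta\gamma\zeta.$$
Each $M_i$ is a multiple of $1/2$, so the right sides have the signs of $M_1$ and $M_2$. Thus $\phi_{t,2}>0$, and either $\phi_{t,1}<0$ or $x^{*\top}\phi_t<0$. In both cases $x^{*\top}\phi_t=(1+\delta)\phi_{t,1}-\delta\gamma\phi_{t,2}<0$. This also gives $\phi_{t,1}<\phi_{t,2}$, proving (F1).

*(F2) If $n_i\ge N$ and $|M_i/n_i-f(\theta_i^*)|\le2\eta$ for $i=1,2$, then $x^*$ is not pulled.*

Lemma S3(i) gives $|\phi_i^0-H(\theta_i^*)|\le5\eta$. Moreover,
$$\Gamma_t(y)-\Gamma^0(y)=n_*\{F(x^{*\top}y)-F(y_1)\}e_1+\delta\{n_*F(x^{*\top}y)-M_*\}v.$$
For $\|y\|\le b$, this has norm at most $6\delta bN=\eta/2$. Lemma S3(ii) gives $\|\phi_t-\phi^0\|\le\eta$. By (4), $v^\top\phi_t\le-s^3/200+18\eta<0$, so $e_1$ beats $x^*$.

**Step 2: an event for the real rewards.** Generate the rewards in advance, independently of the pseudo-rewards. The $n$th pull in group 1 returns $\mathbf 1\{U_n\le\sigma(z)\}$, where the $U_n$ are independent uniform variables and $z$ is the logit of the arm pulled. Let $A_1(n)=\sum_{k\le n}(\mathbf 1\{U_k\le\sigma(s)\}-\frac12)$. Let $A_2(n)$ be the corresponding sum for an independent sequence of rewards of $e_2$. Consider the event $\mathcal G$ on which:

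- (a) $A_1(n)\le-sn$ for $n_0\le n\le51n_0$;
- (b) $A_2(n)\ge0$ for $n\le n_0$, and $A_2(n)\ge sn/20$ for $n\ge n_0$;
- (c) $|A_i(n)/n-f(\theta_i^*)|\le\eta$ for $n\ge N$ and $i=1,2$;
- (d) none of $U_1,\dots,U_N$ lies in $(\sigma(s),\sigma(z^*)]$.

We claim that $\mathbb P(\mathcal G)\ge\Lambda^{-Ca}$. The method of types, with the divergence bounded by the chi-squared distance, gives
$$\mathbb P\{\mathrm{Binomial}(n,p)=k\}\ge\frac1{n+1}\exp\Big(-\frac{n(k/n-p)^2}{p(1-p)}\Big).$$
Taking $k=\lfloor n_0(1/2-120s)\rfloor$ shows that $A_1(n_0)\le-120sn_0$ with probability at least $\Lambda^{-Ca}$.

Condition on the first $n_0$ indicators. Over the next $50n_0$ steps the drift is at most $13sn_0$. By Kolmogorov's inequality, the centered partial sums stay below $50sn_0$ with probability at least $3/4$. This gives (a). Since $n_0\le\eta N/2$, condition (c) for $i=1$ fails with conditional probability at most $\sum_{n\ge N}2e^{-\eta^2n/2}\le1/4$. Given all the indicators, (d) has probability at least $1-N\delta\ge1/2$.

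For arm 2, comparison with a symmetric random walk shows that the first part of (b) has probability at least $\binom{n_0}{\lfloor n_0/2\rfloor}2^{-n_0}\ge1/(n_0+1)$. Since $f(s/2)\ge s/10$, the remaining conditions on this arm fail with probability at most
$$\sum_{n\ge n_0}e^{-s^2n/200}+\sum_{n\ge N}2e^{-2\eta^2n}\le\frac1{2(n_0+1)}.$$
Independence of the two sequences proves the claim.

From now on, fix reward sequences in $\mathcal G$. By (d), the real rewards of group 1 have centered sum $A_1(n_1)$ as long as $x^*$ has not been pulled after the $N$th pull of that group. During that time $n_*\le N$.

**Step 3: the bad arm is pulled many times.** Call a round *delayed* if $n_0\le n_1\le51n_0$ and $n_2<N$ at its start. There are at most $2N$ delayed rounds. For $C_0$ large, Lemma S1(ii) gives in each of them
$$\mathbb P_t(M_1\ge0)\le\frac1{40N},\qquad\text{and, if }n_2\ge n_0,\qquad\mathbb P_t(M_2\le0)\le\frac1{40N}.$$
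By (F1), with probability at least $0.9$, every delayed round with $n_2\ge n_0$ pulls $e_2$.

In a delayed round with $n_2<n_0$, we have $\mathbb P_t(M_2>0)\ge\mathbb P_t(W_2>0)\ge1/4$, so $e_2$ is pulled with probability at least $1/5$. The expected number of these rounds is at most $5n_0$. With probability at least $0.9$ there are fewer than $50n_0$ of them.

On both events, $n_1$ cannot exceed $51n_0$ before $n_2$ reaches $N$. In particular, $n_1\ge N$ implies $n_2\ge N$.

**Step 4: the optimal arm is abandoned.** When $n_1,n_2\ge N$, the probability that $|W_i|>\eta n_i$ for some $i$ is at most $4e^{-2\eta^2N/a}$. This is at most $1/(10T)$, because $\eta^2N/a\ge10^{-8}\Lambda\log T$. Combine this with Step 3, (c) and (F2). With conditional probability at least $0.7$, the arm $x^*$ is never pulled once $n_1\ge N$, and so it is pulled at most $N$ times. For $T\ge2N$,
$$R(T)\ge\Lambda^{-Ca}\cdot0.7\cdot\frac T2\cdot\frac{\delta s^3}{320}\ge T\Lambda^{-C'a}.$$
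For $T<2N$, the initial pull of $e_2$ already costs at least $s/10\ge T\Lambda^{-C'}$. Finally, $\Lambda\le(2a\log T/S)^C$. ∎

### S2.4 Proof of Theorem 4

**The instance.** We choose absolute constants $C_1$, $B$, $C_2\ge1$ and $d_0$, in this order. All $o(1)$ terms refer to $d\to\infty$ and are uniform in $a$, $\nu$ and the history. Put
$$S=C_2d^{-1/4},\quad\gamma=2-\frac{S^2}{32},\quad m=\lfloor d/2\rfloor,\quad q=2d^{2C_1},\quad Q=6qd,\quad\delta=\frac1{Qd^3}.$$
Define
$$(\theta_i^*,v_i)=\begin{cases}(-S,\,-1),&i\le m,\\(-S/2,\,\gamma),&m<i\le2m,\\(-S,\,0),&2m<i\le d.\end{cases}$$
The arms are the initial arms $e_1,\dots,e_d$, the zero vector, and $x^*=\delta v$. By (4),
$$v^\top\theta^*=\frac{mS^3}{64},\qquad\sum_iv_iH(\theta_i^*)\le-\frac{dS^3}{500}.\tag{S9}$$
Thus $x^*$ is optimal, the signal is $S$, and every other pull costs at least $\delta mS^3/320$.

Group $i$ consists of the pulls of $e_i$, and a star refers to $x^*$. Pulls of the zero arm do not enter (2). Write $\mu_i=f(\theta_i^*)$ and $n=\min_in_i$, and let $i_0$ be the first index with $n_{i_0}=n$. Set $n^\circ=1$ if $a\ge d$, and $n^\circ=d^4$ otherwise. Let $\beta(x)=2\sqrt{\log(dx)/x}$, which decreases for $x\ge1$. Call a history *regular* if
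$$n\ge n^\circ,\qquad n_*\le Qn,\qquad|A_i/n_i-\mu_i|\le\beta(n_i)\ \text{ for all }i.$$
Steps 1–3 prove that, after every regular history,
$$\mathbb P_t(X_t=x^*)\le q\,\mathbb P_t(X_t=e_{i_0}).\tag{S10}$$

**Step 1: decoupling the coordinates.** Define
$$k=\log d+\frac{S^2n}a,\qquad\tau=\sqrt{\frac{ak}n}\ge S.$$
Since $\log n\le\log(1/S^2)+S^2n\le\log d+S^2n$, we have $\beta(n)^2\le8\tau^2$. Hence $|A_i|/n_i\le4\tau$.

If $a\ge d$, then $\tau/a\le S+\sqrt{(\log d)/d}$. If $a<d$, then $n\ge d^4$ and $\tau\le2S$. In both cases $\tau/a=o(1)$.

Let $\mathcal E_B$ be the event that $|W_i|\le B\tau n_i$ for all $i$ and $|W_*|\le B\tau\sqrt{nn_*}$. By Lemma S1(ii),
$$\mathbb P_t(\mathcal E_B^c)\le2(d+1)e^{-2B^2k}.\tag{S11}$$
On $\mathcal E_B$, we have $|M_i|/n_i\le(B+4)\tau\le b/8$ and $|\phi_i^0|\le2(B+4)\tau$. Consequently, $\|y-\phi^0\|\le\tau/d$ implies $|\delta v^\top y|\le\tau$. For such $y$ and large $d$,
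$$\|\Gamma_t(y)-\Gamma^0(y)\|=\delta\|v\|\,|n_*F(\delta v^\top y)-M_*|\le2\delta\sqrt d\,Qn\tau\Big(1+\frac1{2S}+B\Big)\le\frac{n\tau}{2d}.$$
Lemma S3(ii) shows that, on $\mathcal E_B$,
$$\|\phi_t-\phi^0\|\le\tau/d,\qquad|x^{*\top}\phi_t|\le\tau.\tag{S12}$$

**Step 2: the probability of revisiting a bad arm.** Since $\tau/a=o(1)$, Lemma S1(ii) provides an absolute constant $C_1$ such that
$$\mathbb P_t(W_{i_0}\ge120\tau n)\ge4e^{-C_1k}.$$
Choose $B\ge120$ so that the right side of (S11) is at most $e^{-C_1k}$. This is possible with an absolute $B$, because $k\ge\log d$. Then $W_{i_0}\in[120\tau n,B\tau n]$ with probability at least $3e^{-C_1k}$.

Independently, with probability at least $1-2de^{-2k}\ge1/2$, we have $|W_i|\le\tau n_i$ for all $i\ne i_0$ and $|W_*|\le\tau\sqrt{nn_*}$. On the intersection of these events, Lemma S3(i) gives $\phi_{i_0}^0\ge116\tau/9$ and $\phi_i^0\le10\tau$ for $i\ne i_0$. By (S12), $e_{i_0}$ is the unique best arm. Therefore
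$$\mathbb P_t(X_t=e_{i_0})\ge e^{-C_1k}.\tag{S13}$$
If $S^2n<a\log d$, then $k\le2\log d$, and (S13) already proves (S10).

**Step 3: the probability of trying the optimal arm.** Now suppose $S^2n\ge a\log d$. Then $\tau\le2S$ and $k\le2S^2n/a$. For either value of $n^\circ$, we also have $n\ge d\log d/S^2$. It follows that
$$\beta(n)\le4S/\sqrt d=4S^3/C_2^2.$$

Let $\tilde W_i$ be $W_i$ clipped to $[-B\tau n_i,B\tau n_i]$, and put
$$y_i=(A_i+\tilde W_i)/n_i,\qquad\Psi=\sum_iv_i\psi_i(y_i).$$
On $\mathcal E_B$, $\Psi=v^\top\phi^0$. By symmetry, $\mathbb E_ty_i=A_i/n_i$. Also,
$$\mathbb E_t|y_i-\mu_i|\le\beta(n)+\sqrt{a/(4n)}=o(S).$$
On the interval $|y|\le(B+4)\tau$, the function $F^{-1}(y)-y$ has derivative $O(B^2S^2)$. Using Lemma S3(i) and $F^{-1}(\mu_i)=H(\theta_i^*)$, we obtain
$$|\mathbb E_t\psi_i(y_i)-H(\theta_i^*)|\le\beta(n)+O(B^2S^2)\,o(S)+O(BS/n)\le\Big(\frac4{C_2^2}+o(1)\Big)S^3.$$
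For large $C_2$ and $d$, (S9) now gives $\mathbb E_t\Psi\le-dS^3/600$.

If $x^*$ is pulled, it is at least as good as the zero arm under $\phi_t$, so $v^\top\phi_t\ge0$. On $\mathcal E_B$, this and (S12) imply $\Psi\ge-2\tau/\sqrt d\ge-dS^3/1200$.

Changing one coin in group $i$ changes $\Psi$ by at most $4/n_i$. The squares of these bounds sum to at most $16ad/n$. McDiarmid's inequality gives
$$\mathbb P_t\Big(\Psi-\mathbb E_t\Psi\ge\frac{dS^3}{1200}\Big)\le\exp\Big(-c\,dS^4\,\frac{S^2n}a\Big)\le\exp(-cC_2^4k/2)\le e^{-C_1k},$$
once $C_2$ is large. Adding (S11) yields $\mathbb P_t(X_t=x^*)\le2e^{-C_1k}$. Together with (S13), this proves (S10).

**Step 4: regularity persists.** Suppose that at some time
$$n_*=0,\qquad n_i=n^\circ,\qquad|A_i-n^\circ\mu_i|\le1\quad\text{for all }i.\tag{S14}$$
Generate the later rewards of each arm in advance. By Hoeffding's inequality, the third condition of regularity holds forever, except with probability at most $d\sum_{j\ge1}2(dj)^{-2}\le1/4$.

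Let $J$ count the later rounds in which the current arm $e_{i_0}$ is pulled. Each arm is counted at most once for each value of the minimum count, so $J\le dn$ at all times. Consider
$$\Xi=\Big(1+\frac1{2q}\Big)^{n_*}2^{-J},$$
stopped at the first history that is not regular. In one round, its conditional expectation is multiplied by
$$1+\frac{\mathbb P_t(X_t=x^*)}{2q}-\frac{\mathbb P_t(X_t=e_{i_0})}2,$$
which is at most one by (S10). By Ville's inequality, with probability at least $3/4$ we have $\Xi<4$ up to and including the stopping time. On that event,
$$n_*\le3q(J+2)\le Qn.$$
Hence the second condition of regularity cannot fail at the stopping time.

With probability at least $1/2$, the history is therefore regular forever. After any later round $T$, we then have $n_*\le Qn\le Q(T-n_*)$, so at least $T/(Q+1)$ pulls are suboptimal. Before (S14) is reached, all pulls are suboptimal. Consequently, for every $T$,
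$$R(T)\ge\mathbb P\{\text{(S14) is reached}\}\cdot\frac12\cdot\frac T{Q+1}\cdot\frac{\delta mS^3}{320}.\tag{S15}$$

**Step 5: reaching the starting state.** If $a\ge d$, then (S14) holds after the initial pulls, and (S15) gives $R(T)\ge d^{-C}T$.

If $a<d$, we exhibit one outcome of the first $d^5$ rounds that pulls $e_1,\dots,e_d$ cyclically. Prescribe the real rewards so that the first $j$ pulls of $e_i$ contain $\lceil j\sigma(\theta_i^*)\rceil$ ones. Along this outcome $n_*=0$, so $\phi_t=\phi^0$.

To force a pull of $e_i$, set all its pseudo-rewards to one. Then $M_i/n_i\ge\sigma(\theta_i^*)\ge1/3$, so $\phi_i^0\ge1/27$. For every $j\ne i$, choose the pseudo-rewards so that group $j$ contains $\lfloor bn_j/2\rfloor$ ones in total. This is possible because $n_j\le\lfloor bn_j/2\rfloor\le an_j$. Then $M_j\in\{0,-1/2\}$, and so $-1\le\phi_j^0\le0$. Finally, $x^{*\top}\phi^0\le2\delta(\phi_i^0+d)<\phi_i^0$. Thus $e_i$ is pulled.

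This outcome ends in (S14), and its probability is at least $3^{-d^5}2^{-d^{11}}$. Now (S15) completes the proof. ∎

### S2.5 Proof of Theorem 5

Both $F(z/4)$ and $f(z)$ have derivatives in $[0,1/4]$. Hence $D$ is $1/4$-Lipschitz, and $D(0)=0$. This gives the bound on the tilt. Since $1/\sigma'(S)\ge e^S$, the assumption on $a$ implies both $p_r\in[1/4,3/4]$ and the lower bound on $a$ in Theorem 1.

Fix a round $t$, and put $\hat z_r=X_r^\top\hat\theta$ and $E^2=\sum_{r<t}(\hat z_r-z_r)^2$. The true parameter is feasible in Step 1 of Algorithm 1, so first-order optimality gives
$$\sum_{r<t}(\sigma(\hat z_r)-Y_r)(\hat z_r-z_r)\le0.$$
On the event (S2), it follows that
$$\sigma'(S)E^2\le\sum_{r<t}\varepsilon_r(\hat z_r-z_r)\le C\sqrt{dL}\,\|\hat\theta-\theta^*\|_{V_t}\le C\sqrt{dL}\,(E+4\sqrt d).$$
Thus $E\le C\sqrt{dL}/\sigma'(S)$.

For $\alpha=1/4$, the coefficient of $X_r$ in the last term of (5) is $D(\hat z_r)-D(z_r)$. By (S3),
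$$\|g_t(1/4)\|_{V_t^{-1}}\le C\sqrt{dL}+E/4\le\sqrt a/50$$
for all $d<t\le T$. Theorem 1 gives $\sum_{t\le T}\Delta_t^2\le CadL^2$ with probability at least $1-3/T$. We conclude as in the proof of Theorem 2. ∎
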